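\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,textheight=9in,textwidth=7in]{geometry}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Example}[Lemma]{Example}
\newtheorem{Remark}[Lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\DR}{\mathrm{DR}\,}
\newcommand{\Log}{\mathrm{Log}}
\renewcommand{\Re}{\mathrm{Re}\,}
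\renewcommand{\Im}{\mathrm{Im}\,}
\begin{document}
\begin{center}
{\Large\bfseries Pointwise growth rates and saddle points in periodic, layered, and nonlocal media}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We characterize the exponential growth rate of the Green's function along rays for linear, strongly parabolic systems in any number of unbounded directions. Coefficients may be periodic in space and time, and we allow a bounded cross-section and nonlocal coupling with superexponentially localized kernels. No positivity or nondegeneracy is assumed. We prove that the rate, measured in thin cones, exists as a limit. It equals the lowest height to which the Fourier--Laplace contour can be moved, in a homology built from the poles of the resolvent; for smooth dispersion varieties this is ordinary homology. If the medium is translation invariant in the unbounded directions and the rate is not identically $-\infty$, then for almost every velocity the rate is attained at a finite, possibly singular, saddle point and is also the rate of compactly supported data in a bounded window. An example shows that exceptional velocities occur.
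\end{abstract}

\section{Introduction}
An observer who moves with velocity $c$ through an extended medium sees a localized disturbance grow or decay at some exponential rate $\rho(c)$. The sign of $\rho(0)$ separates absolute from convective instability \cite{briggs,bers}, and the zeros of $\rho$ give the linear spreading speeds used to predict invasion fronts \cite{ahs}. With a maximum principle, principal eigenvalues in exponentially weighted spaces determine $\rho$ \cite{gf}. Without one, weights give only an upper bound, which may be strict \cite{hs}.

For constant-coefficient systems on the line, the problem is well understood. The resolvent equation is an ODE, and growth comes from singularities of its stable projection. These lie at pinched double roots of the dispersion relation, although a pinched double root need not produce growth \cite{hs}. Scheel \cite{scheel} showed how to compute such singularities, also for traveling waves, by an inverse power method. He points to periodic coefficients, large systems, nonlocal coupling, and several space dimensions as remaining difficulties. In several dimensions, the ODE is not available, and one first needs to know what should be computed:
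\begin{center}
\emph{Which point of the complex dispersion relation, if any, determines the pointwise growth rate?}
\end{center}

The customary answer is a saddle point that obstructs the deformation of the Fourier--Laplace contour. Brevdo \cite{brevdo} formulated an iterated pinching criterion for parallel flows with two wavenumbers; see \cite{bb} for one periodic direction. Morinaga and Yamada \cite{my} decompose the contour into Lefschetz thimbles, as in \cite{pham}. They assume a smooth dispersion variety and nondegenerate saddles, and the decomposition presupposes that nothing is lost at infinity. G\'erard \cite{gerard} confines the singularities of resolvents of periodic Schr\"odinger operators to Landau-type sets. For rational generating functions, Baryshnikov, Melczer, and Pemantle \cite{bmp} give conditions under which contours can be lowered to finite critical points.

Deforming a contour gives upper bounds, and the difficulty is to show that they are sharp. For periodic, layered, or nonlocal media the dispersion variety is in general transcendental, so there may be infinitely many saddles, and optimal contours may escape to infinity. The variety may be singular, in which case it does not determine the rate. Finally, contributions may cancel, conceivably over long intervals of time.

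We treat these difficulties together, for strongly parabolic systems that are periodic in space and time, with a bounded cross-section and superexponentially localized nonlocal terms. Our main step is a converse to contour deformation: an exponential bound on the Green's function near a ray, even along a sparse sequence of times, forces the contour to be movable to the corresponding height. Here, contours are compared only through the functions that the resolvent generates. This has three consequences.
\begin{enumerate}
\item The rate $\rho$, measured in thin cones, exists as a limit, and the wave packet has an asymptotic shape at all but countably many exponential levels (Theorem \ref{t:limit}).
\item The rate is given by an exact minimax formula, with no condition on the singularities of the dispersion variety or on its behavior at infinity (Theorem \ref{t:pinch}).
\item Every finite value of $\rho$ is a limit of heights of finite saddle points. In translation-invariant media with $\rho\not\equiv-\infty$, it is the height of a finite saddle point for almost every velocity (Theorem \ref{t:saddle}).
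\end{enumerate}

The idea of proving that a homological condition is necessary, by showing that the integrands at hand exhaust a de Rham cohomology, goes back to the work of Atiyah, Bott, and G\aa rding on lacunas \cite{abg}. The relation between exponential bounds and convex carriers of analytic functionals is due to P\'olya and Martineau \cite{martineau}. The finiteness that we need comes from Kashiwara's constructibility theorem \cite{k75}.

\paragraph{Outline.} We describe the setting and state the results in \S\ref{s:2}. The equivalence between bounds and contours is proved in \S\ref{s:3}, and saddle points are treated in \S\ref{s:4}. We give examples in \S\ref{s:5} and list open questions in \S\ref{s:6}.

\section{Pointwise growth rates from period maps}\label{s:2}

\subsection{Period maps and growth along rays}
Let $X$ be a complex Hilbert space. We study iterates of a convolution $(\Phi u)(j)=\sum_{i\in\Z^d}G_1(j-i)u(i)$ and assume throughout that
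\begin{equation}\label{e:H}
G_1(j):X\to X\text{ is compact for all }j,\qquad \sum_j\|G_1(j)\|\rme^{R|j|}<\infty\text{ for all }R>0.
\end{equation}
We write $G_n(j)$, $n\geq0$, for the kernel of $\Phi^n$.

\begin{Example}[Parabolic systems]\label{ex:pde}
Consider $u(t,x,x_\perp)\in\C^N$ with $x\in\R^d$ and $x_\perp\in\Omega$, where $\Omega$ is a bounded open set or is absent, and
\begin{equation}\label{e:pde}
u_t=-\sum_{|\alpha|,|\beta|\leq m}(-1)^{|\alpha|}\partial^\alpha\big(a_{\alpha\beta}\,\partial^\beta u\big)+\int_{\R^d}J(t,x,x')u(t,x',x_\perp)\,\rmd x',
\end{equation}
with $m\geq1$, derivatives in $(x,x_\perp)$, and Dirichlet conditions on $\partial\Omega$. We assume that the matrices $a_{\alpha\beta}(t,x,x_\perp)$ are bounded and measurable, and that, for some $\kappa>0$ and all $R$,
\[
\Re\sum_{|\alpha|=|\beta|=m}\langle a_{\alpha\beta}v_\beta,v_\alpha\rangle\geq\kappa\sum_{|\alpha|=m}|v_\alpha|^2,\qquad |J|\leq J_0(x-x'),\qquad \int J_0(x)\rme^{R|x|}\rmd x<\infty.
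\]
We also assume invariance under integer translations of $t$ and $x$. We call \eqref{e:pde} \emph{autonomous} if it is invariant under all translations of $t$, and \emph{homogeneous} if it is invariant under all translations of $x$.

Let $X=L^2([0,1]^d\times\Omega,\C^N)$ and let $\Phi$ be the time-one map. Conjugation with $\rme^{y\cdot x}$ changes only lower-order terms. By G\aa rding's inequality, $\Phi$ is therefore bounded in every exponentially weighted space, which gives the decay in \eqref{e:H}. Bounded sequences of data in one cell give solutions that are bounded in weighted versions of $L^2(0,1;H^m_0)\cap H^1(0,1;H^{-m})$. By the Aubin--Lions lemma, a subsequence converges in $L^2$ at almost every time, hence at $t=1$. This gives compactness.
\end{Example}

\begin{Definition}[Pointwise growth rate]
For $c\in\R^d$, we set
\begin{equation}\label{e:rho}
\rho(c)=\lim_{\delta\to0}\ \limsup_{n\to\infty}\frac1n\log\max_{|j-cn|\leq\delta n}\|G_n(j)\|\in[-\infty,\infty).
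\end{equation}
\end{Definition}
This is the analogue of the neighborhood exponential rate in analytic combinatorics \cite{bmp4}. For fixed $c$, we let $j_n$ be a lattice point nearest to $cn$, and we write
\[
\varphi_R(n)=\sup_j\|G_n(j)\|\rme^{-R|j-cn|},\qquad \rho_R(c)=\max_{c'}\big(\rho(c')-R|c'-c|\big).
\]

\begin{Lemma}[Elementary properties]\label{l:basic}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\rho$ is upper semicontinuous and tends to $-\infty$ as $|c|\to\infty$. Moreover, $\rho_R(c)\downarrow\rho(c)$ as $R\to\infty$.
\item[(ii)] We have $\limsup\frac1n\log\varphi_R(n)\leq\rho_R(c)$. For closed $F\subset\R^d$, we have $\limsup\frac1n\log\sup_{j\in nF}\|G_n(j)\|\leq\sup_F\rho$.
\item[(iii)] The rate $\rho(c)$ is the supremum of $\limsup\frac1n\log\|(\Phi^nu)(j_n)\|$ over all data $u$ with $\sum_j\rme^{R|j|}\|u(j)\|<\infty$ for all $R$.
\end{enumerate}
\end{Lemma}
\begin{proof}
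The sums $\sum_j\|G_n(j)\|\rme^{R|j|}$ are submultiplicative, so $\|G_n(j)\|\leq\rme^{C_Rn-R|j|}$ for every $R\geq0$. Upper semicontinuity is immediate from \eqref{e:rho}, and (i) follows. The same bound reduces (ii) to bounded sets of velocities, which we cover by finitely many small balls.

In (iii), we have $\|(\Phi^nu)(j_n)\|\leq C\varphi_R(n)$ for each $R$, so the supremum is at most $\rho(c)$. If it is less than $a$, the Banach--Steinhaus theorem in the Fr\'echet space of data gives $\varphi_R(n)\leq C\rme^{an}$ for some $R$. Hence $\rho(c)\leq a$.
\end{proof}

\subsection{The resolvent and its contours}
Let $\T=(\C\setminus\{0\})^{d+1}$, with points $(\mu,z)=(\rme^\lambda,\rme^{\nu_1},\ldots,\rme^{\nu_d})$. We write
\[
y=\Re\nu,\qquad \Log(\mu,z)=(\Re\lambda,y),\qquad h_c=\Re(\lambda+c\cdot\nu).
\]
The \emph{height} $h_c$ is the growth rate of $\rme^{\lambda t+\nu\cdot x}$ along $x=ct$. The symbol $M(z)=\sum_jG_1(j)z^{-j}$ is holomorphic and compact. Set
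\[
V=\{(\mu,z)\in\T:\mu\in\mathrm{spec}\,M(z)\},\qquad \cR(\mu,z)=\big(1-\mu^{-1}M(z)\big)^{-1}.
\]
By Lyapunov--Schmidt reduction, there is locally a holomorphic function $D\not\equiv0$ such that $V=\{D=0\}$ and $D\cR$ is holomorphic. Fix $r>\sum_j\|G_1(j)\|$. The \emph{Fourier--Laplace contour} is the torus $\Gamma=\{|\mu|=r,\ y=0\}$, and $S(f)$ denotes the mean of $f$ over $\Gamma$. The Neumann series gives
\begin{equation}\label{e:FL}
G_n(j)=S\big(\mu^nz^j\cR\big),\qquad (n,j)\in\Z^{d+1},
\end{equation}
where $G_n=0$ for $n<0$.

Let $\theta_0=\mu\partial_\mu$ and $\theta_i=z_i\partial_{z_i}$. Write $\cO$ for the sheaf of holomorphic functions and $\cO(*V)$ for the sheaf of meromorphic functions with poles on $V$. Let $\cF_k\subset\cO(*V)$ be the $\cO$-module generated by $1$ and by the functions $\theta^\gamma\langle\cR v,w\rangle$ with $|\gamma|\leq k$ and $v,w\in X$. The union
\[
\cM=\bigcup_k\cF_k
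\]
consists of everything that can be obtained from $1$ and the resolvent by applying differential operators.

We call $K\subset\T$ \emph{admissible} if $K=\Log^{-1}(Q)$ with $Q$ nonempty, compact, convex, and semialgebraic. The main examples are
\[
K_R[a_0,a]=\{|y|\leq R,\ a_0\leq h_c\leq a\}.
\]
Writing $\cM(K)$ for sections defined near $K$, we set
\[
\cH(K)=\cM(K)\Big/\sum_{i=0}^d\theta_i\cM(K).
\]
Since $S(\theta_if)=0$, the contour defines a linear functional $S$ on $\cH(K)$ whenever $\Gamma\subset K$.

\begin{Definition}[Moving the contour]\label{d:move}
We say that $\Gamma$ \emph{can be moved into} an admissible set $K$ if, for some admissible $K'\supset K\cup\Gamma$, the functional $S$ vanishes on the kernel of the restriction map $\cH(K')\to\cH(K)$.
\end{Definition}

The next lemma shows that this is a topological condition in finite-dimensional spaces. We write $\DR\cM$ for the de Rham complex with coefficients in $\cM$, in degrees $0,\ldots,d+1$.

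\begin{Lemma}[Finiteness]\label{l:finite}
\leavevmode
\begin{enumerate}
\item[(i)] Each $\cF_k$ is coherent. Over a compact set, finitely many matrix elements $\langle\cR v,w\rangle$ suffice in its definition. For open $W$, locally uniform convergence of $D^{k+1}f$ makes $\cF_k(W)$ a Fr\'echet space in which bounded sets are relatively compact. The maps $\theta_i:\cF_k(W)\to\cF_{k+1}(W)$ are continuous.
\item[(ii)] Given a complex Whitney stratification of $V$ over an open set, the cohomology sheaves of $\DR\cM$ are locally constant of finite rank on its strata and on the complement of $V$.
\item[(iii)] For admissible $K$, the space $\cH(K)$ equals the hypercohomology $H^{d+1}(K;\DR\cM)$ and is finite-dimensional.
\item[(iv)] Near points where $V$ is a complex submanifold, $\cM=\cO(*V)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Locally, $\cF_k\subset D^{-k-1}\cO$. A submodule of a coherent sheaf that is generated by any family of sections is locally generated by finitely many of them, and its sections form a closed subspace \cite{gr}. With Montel's theorem, this gives (i).

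By (i), $\cM$ is a coherent submodule of $\cO(*V)$ over the ring of differential operators. The module $\cO(*V)$ is holonomic \cite{k78}. By Grothendieck's comparison theorem \cite{groth},
\begin{equation}\label{e:groth}
\DR\cO(*V)\simeq R\iota_*\C,\qquad \iota:\T\setminus V\hookrightarrow\T.
\end{equation}
The characteristic variety of a holonomic module is the microsupport of its de Rham complex \cite[\S11.3]{ks}. For $\cO(*V)$, and hence for its submodule $\cM$, it therefore lies in the union of the zero section and the conormal bundles of the strata. Kashiwara's constructibility theorem \cite{k75} states that this inclusion implies (ii).

An admissible set has a basis of Stein neighborhoods. By Cartan's Theorem B and compactness, $\cM$ has no higher cohomology on $K$. Hypercohomology is therefore computed by global sections, and the last differential is $(\eta_i)\mapsto\sum\theta_i\eta_i$. Constructible complexes have finite-dimensional cohomology on compact subanalytic sets \cite[\S8.4]{ks}. This proves (iii).

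Near a smooth point of $V$, the module $\cO(*V)/\cO$ is simple. Some matrix element of $\cR$ has a pole there, since otherwise $1-\mu^{-1}M(z)$ would be invertible on $V$. This proves (iv).
\end{proof}

\subsection{Main results}

\begin{Theorem}[Existence of the rate]\label{t:limit}
Assume \eqref{e:H}. Then \eqref{e:rho} remains true with $\liminf$ in place of $\limsup$. Moreover, for all $a<\max\rho$ outside a countable set,
\[
\tfrac1n\big\{j:\|G_n(j)\|\geq\rme^{an}\big\}\longrightarrow\{c:\rho(c)\geq a\}\quad\text{in Hausdorff distance.}
\]
\end{Theorem}

For \eqref{e:pde}, we define the \emph{dispersion variety} $\cV$ as the set of $(\lambda,\nu)$ for which there is a nonzero solution $\rme^{\lambda t+\nu\cdot x}w$, with $w$ of period one in $t$ and $x$. In the autonomous case we require $w$ to be independent of $t$; otherwise we take $\lambda$ modulo $2\pi\rmi$. In the homogeneous case we require $w$ to be independent of $x$; otherwise we take $\nu$ modulo $2\pi\rmi\Z^d$. The \emph{real spectrum} $\Sigma$ is the intersection $d$-cycle of $\cV$ with $\{\Re\nu=0\}$. Its part above any given height is compact; see Lemma \ref{l:period}.

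\begin{Theorem}[Pinching criterion]\label{t:pinch}
Assume \eqref{e:H}. Then, for every $c\in\R^d$,
\begin{equation}\label{e:minimax}
\rho(c)=\inf\Big\{\max_Kh_c:\ \Gamma\text{ can be moved into }K\Big\}.
\end{equation}
For \eqref{e:pde}, if $\cV$ is a complex submanifold, then also
\begin{equation}\label{e:smooth}
\rho(c)=\inf\big\{a:\ [\Sigma]=0\text{ in }H_d(\cV,\cV\cap\{h_c<a\};\C)\big\}.
\end{equation}
\end{Theorem}

Fix any complex Whitney stratification of $\cV$. A \emph{saddle point with velocity $c$} is a critical point of the restriction of $h_c$ to a stratum. On an open stratum of $\cV$ with reduced local equation $D=0$, this means that
\[
D=0,\qquad \nabla_\nu D=c\,\partial_\lambda D,
\]
which for $d=1$ is the double root condition in the moving frame. We call $c$ \emph{regular}, with constant $R_0>0$, if $\rho(c)>-\infty$ and $\rho(c')\leq\rho(c)+R_0|c'-c|$ for all $c'$.

\begin{Theorem}[Saddle points]\label{t:saddle}
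Consider \eqref{e:pde}, with the assumptions of Example \ref{ex:pde}.
\begin{enumerate}
\item[(i)] If $c$ is regular with constant $R_0$, there is a saddle point $(\lambda,\nu)$ with velocity $c$ such that $\rho(c)=\Re(\lambda+c\cdot\nu)$ and $|\Re\nu|\leq R_0$.
\item[(ii)] If $\rho(c)>-\infty$, there are regular velocities $c_i\to c$ with $\rho(c_i)\to\rho(c)$.
\item[(iii)] If \eqref{e:pde} is homogeneous and $\rho\not\equiv-\infty$, then almost every $c$ is regular and satisfies
\begin{equation}\label{e:window}
\limsup_{n\to\infty}\frac1n\log\big\|\mathbf 1_{B+cn}\,\Phi^n\,\mathbf 1_B\big\|_{L^2\to L^2}=\rho(c)
\end{equation}
for all bounded measurable sets $B\supset[0,1]^d$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
By (i) and (ii), $\rho(c)\leq a$ whenever all saddle points with velocities near $c$ have height at most $a$. It is not enough to check the velocity $c$ alone; see Example \ref{ex:inf}.
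\end{Remark}

\section{Pointwise bounds and the motion of contours}\label{s:3}

\subsection{From contours to bounds}
Definition \ref{d:move} contains no estimate. We obtain one from finite dimensionality.

\begin{Proposition}[Contours give bounds]\label{p:upper}
Suppose that $\Gamma$ can be moved into $K$. Then, for every $\varepsilon>0$,
\[
\|G_n(j)\|\leq C_\varepsilon\,\rme^{\varepsilon|(n,j)|}\max_K|\mu^nz^j|\quad\text{for all }n,j.
\]
In particular, $\rho(c)\leq\max_Kh_c$.
\end{Proposition}
\begin{proof}
Write $K=\Log^{-1}(Q)$, and let $W_l$ be the preimage of the open $\varepsilon/l$-neighborhood of $Q$. Let $Z$ be the kernel of $\cF_0(W_1)\to\cH(K)$. By Lemma \ref{l:finite}, it has a finite-dimensional algebraic complement $E$. We claim that $Z$ is closed.

The space $Z$ is the increasing union of the spaces
\[
Z_l=\Big\{f\in\cF_0(W_1):\ f=\sum\theta_i\eta_i\text{ on }W_l\text{ for some }\eta_i\in\cF_l(W_l)\Big\}.
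\]
Each $Z_l$ is the continuous image of a Fr\'echet space, namely the space of pairs $(f,\eta)$ that satisfy this identity. By Baire's theorem, some $Z_l\oplus E$ is not meager. By the open mapping theorem, it equals $\cF_0(W_1)$. Thus $Z=Z_l$ is an operator range of finite codimension, and is therefore closed.

On global sections, $S$ factors through $\cH(K)$. It is therefore bounded by a continuous seminorm of $\cF_0(W_1)$. We apply this to $\mu^nz^j\langle\cR v,w\rangle$ with unit vectors $v,w$. Since $D\cR$ is locally bounded, the seminorm is at most $C\sup_{W_1}|\mu^nz^j|$, and \eqref{e:FL} gives the result.
\end{proof}

\subsection{From bounds to contours}
We now prove the converse. The idea is to take an integrand that is exact below height $a$ and to rewrite it, modulo exact terms, as $\mu^nz^{j_n}$ times an amplitude of size almost $\rme^{-an}$. Its integral does not depend on $n$, but it can then be estimated by the Green's function at times close to $n$.

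\begin{Proposition}[Bounds move contours]\label{p:lower}
Fix $c$, and let $0<R'<R$ and $a'<a$. Suppose that $\varphi_{R'}(p)\leq\rme^{a'p}$ for infinitely many $p$. Then, for all sufficiently large $-a_0$ and $a_1$, the functional $S$ vanishes on the kernel of
\[
\cH(K_R[a_0,a_1])\to\cH(K_R[a_0,a]).
\]
In particular, $\Gamma$ can be moved into $K_R[a_0,a]$.
\end{Proposition}
\begin{proof}
\emph{Step 1: nearby times.} Write $\varphi=\varphi_{R'}$. Choose $\omega>a$ with $\rme^\omega\geq\sum_i\|G_1(i)\|\rme^{R'|i-c|}$. Since $G_{n+1}=G_1*G_n$, we have $\varphi(n+1)\leq\rme^\omega\varphi(n)$, and $\varphi(0)=1$. Fix $a'<\alpha<\beta<a$. Then choose $\delta>0$ and $b_0<a'$ such that
\[
a'+\delta(\omega-a')\leq\alpha,\qquad \omega+\delta b_0\leq(1+\delta)a',
\]
and set $b_1=\omega+1$. For $p$ as in the hypothesis and $n=\lceil(1+\delta)p\rceil$, we claim that
\begin{equation}\label{e:sum}
\sum_{l\geq-n}\varphi(n+l)\,\rme^{-\max(lb_0,lb_1)}\leq C\rme^{\alpha n}.
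\end{equation}
Here and below, constants do not depend on $p$ or $n$. If $n+l\geq p$, then
\[
\varphi(n+l)\leq\rme^{a'p+\omega(n-p)}\rme^{\omega l}\leq C\rme^{\alpha n}\rme^{\omega l},
\]
and these terms are summable because $b_0<\omega<b_1$. If $n+l<p$, then $l<-\delta p$ and $\varphi(n+l)\leq\rme^{\omega(n+l)}$. These terms sum to at most $C\rme^{\omega n-(\omega-b_0)\delta p}\leq C\rme^{a'n}$. This proves \eqref{e:sum}.

\emph{Step 2: changing the integrand.} Take $a_0<b_0$ and $a_1>b_1$ such that $\Gamma$ lies in the interior $W$ of $K_R[a_0,a_1]$. Let $f$ represent an element of the kernel, and set
\[
W_-=W\cap\{h_c<a\},\qquad W_+=W\cap\{h_c>\beta\}.
\]
For some $k$, we have $f\in\cF_k(W)$ and $f=\sum\theta_i\eta_i$ on $W_-$, with $\eta_i\in\cF_k(W_-)$. We must show that $S(f)=0$.

Let $e_n=\mu^nz^{j_n}$. On $W$, the ratio $|e_n|/\rme^{nh_c}$ is bounded above and below, and $\theta_ie_n=q_{n,i}e_n$ with constants $|q_{n,i}|\leq Cn$. In particular, the sections $\rme^{\beta n}e_n^{-1}\eta_i$ form a bounded, hence relatively compact, subset of $\cF_k(W_-\cap W_+)$.

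Since $W$ is Stein, Theorem B shows that the sum map $\cF_k(W_-)\oplus\cF_k(W_+)\to\cF_k(W_-\cap W_+)$ is onto. Compact sets lift through continuous linear surjections of Fr\'echet spaces. We can therefore write
\[
e_n^{-1}\eta_i=\eta_{n,i}^-+\eta_{n,i}^+,\qquad\text{with }\rme^{\beta n}\eta^\pm_{n,i}\text{ bounded in }\cF_k(W_\pm).
\]
The sections $\eta_i-e_n\eta^-_{n,i}$ on $W_-$ and $e_n\eta^+_{n,i}$ on $W_+$ agree on the overlap, and so define $\eta_{n,i}\in\cF_k(W)$. Set $f_n=e_n^{-1}(f-\sum\theta_i\eta_{n,i})$. Then $S(f)=S(e_nf_n)$, and
\[
f_n=\sum_i(\theta_i+q_{n,i})\eta^-_{n,i}\ \text{ on }W_-,\qquad f_n=e_n^{-1}f-\sum_i(\theta_i+q_{n,i})\eta^+_{n,i}\ \text{ on }W_+.
\]
It follows that $n^{-1}\rme^{\beta n}f_n$ is bounded in $\cF_{k+1}(W)$.

\emph{Step 3: returning to the Green's function.} Choose finitely many matrix elements $r_s=\langle\cR v_s,w_s\rangle$, $s\geq1$, such that $1$ and the $\theta^\gamma r_s$, $|\gamma|\leq k+1$, generate $\cF_{k+1}$ over $W$. By Theorem B and the same lifting argument, $f_n$ is a combination of these generators with holomorphic coefficients that are $O(n\rme^{-\beta n})$, locally uniformly in $W$. Integration by parts on $\Gamma$ gives
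\begin{equation}\label{e:rep}
S(f)=S(e_ng_{n,0})+\sum_{s\geq1}S(e_ng_{n,s}r_s),
\end{equation}
where the $g_{n,s}\in\cO(W)$ are $O(n^{k+2}\rme^{-\beta n})$, locally uniformly.

Fix $R''\in(R',R)$. Let $g=\sum g_{l,i}\mu^lz^i\in\cO(W)$, and let $\|g\|$ be the maximum of $|g|$ on $K_{R''}[b_0,b_1]$. Cauchy's inequalities give
\[
|g_{l,i}|\leq\|g\|\,\rme^{-\max(lb_0,lb_1)-R''|i-cl|}.
\]
On the other hand, $\|G_{n+l}(j_n+i)\|\leq C\varphi(n+l)\rme^{R'|i-cl|}$. By \eqref{e:FL} and \eqref{e:sum},
\[
|S(e_ngr_s)|=\Big|\sum_{l,i}g_{l,i}\langle G_{n+l}(j_n+i)v_s,w_s\rangle\Big|\leq C\|g\|\rme^{\alpha n}.
\]
Also, $|S(e_ng)|=|g_{-n,-j_n}|\leq\|g\|\rme^{b_0n}$. Thus \eqref{e:rep} yields $|S(f)|\leq Cn^{k+2}\rme^{(\alpha-\beta)n}$ for infinitely many $n$, and $S(f)=0$.
\end{proof}

\subsection{The minimax formula and the limit}
\begin{proof}[Proof of \eqref{e:minimax}]
Proposition \ref{p:upper} shows that $\rho(c)$ is at most the infimum. Let $\rho(c)<a'<a$. By Lemma \ref{l:basic}, there is $R'$ with $\varphi_{R'}(n)\leq\rme^{a'n}$ for large $n$. Proposition \ref{p:lower} then moves $\Gamma$ into a set on which $h_c\leq a$.
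\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
If $\liminf\frac1n\log\varphi_R(n)<a$, Propositions \ref{p:lower} and \ref{p:upper} give $\rho(c)\leq a$. Hence this lower limit is at least $\rho(c)$, for every $R>0$. We also have
\[
\varphi_R(n)\leq\max\Big(\max_{|j-cn|\leq\delta n}\|G_n(j)\|,\ \rme^{(C_0-R\delta)n}\Big).
\]
We may assume that $\rho(c)>-\infty$. Given $\delta>0$, choose $R$ with $C_0-R\delta<\rho(c)$. Then
\begin{equation}\label{e:liminf}
\liminf_{n\to\infty}\frac1n\log\max_{|j-cn|\leq\delta n}\|G_n(j)\|\geq\rho(c),
\end{equation}
which is the first claim.

Each local maximum value of $\rho$ is its supremum over a rational ball, so there are only countably many. For any other $a<\max\rho$, the compact set $\{\rho\geq a\}$ is the closure of $\{\rho>a\}$. By \eqref{e:liminf}, each open ball that meets it also meets the rescaled sets for large $n$. By Lemma \ref{l:basic}, the rescaled sets eventually lie in any given neighborhood of it. Compactness gives Hausdorff convergence.
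\end{proof}

\section{Saddle points of the dispersion relation}\label{s:4}
In this section we consider \eqref{e:pde}.

\subsection{Choosing the periods}
In the autonomous case we may form the period map with any time step $\tau$, and in the homogeneous case with any cell size $\ell$. Otherwise we keep $\tau=1$ or $\ell=1$, respectively. We continue to measure $c$, $y$, $h_c$, and $\rho$ in the original units. The function $\rho$ does not depend on these choices, because propagators over bounded time intervals are bounded in all exponentially weighted spaces. Small periods remove the artificial crossings in $V$ that come from aliasing.

\begin{Lemma}[No aliasing]\label{l:period}
Given $c$, $R$, and $a$, the set $\cV\cap\{|y|<R,\ h_c>a\}$ is bounded. For suitable periods, the map $\pi(\lambda,\nu)=(\rme^{\tau\lambda},\rme^{\ell\nu})$ is biholomorphic on a neighborhood of this set and maps the set onto $V\cap\{|y|<R,\ h_c>a\}$.
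\end{Lemma}
\begin{proof}
For bounded $y$, G\aa rding's inequality gives $\Re\lambda\leq C$ on $\cV$. It also gives $\Re\lambda\leq C-C^{-1}|\Im\nu|^{2m}$ in the homogeneous case, and $\Re\lambda\leq C-C^{-1}|\Im\lambda|$ in the autonomous case. So the set is bounded, and $\pi$ is injective near it once the free periods are small.

Clearly $\pi(\cV)\subset V$. Conversely, the solutions associated with a point of $V$ form a nonzero finite-dimensional space. The continuous translation symmetries act on this space and commute. A joint eigenvector gives a preimage in $\cV$.
\end{proof}

\subsection{Smooth dispersion varieties}
\begin{proof}[Proof of \eqref{e:smooth}]
Let $Y=\{|y|<R+1\}\subset\T$ and $Y_b=Y\cap\{h_c<b\}$, and let $a<b$. Choose periods by Lemma \ref{l:period}, so that $V$ is smooth and identified with $\cV$ in $Y\cap\{h_c>a\}$. We excise $\{h_c\leq a\}$ and use the Thom--Gysin sequence. Since $H_*(Y,Y_b)=0$, it gives an isomorphism
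\begin{equation}\label{e:tube}
H_d(V\cap Y,V\cap Y_b)\cong H_{d+1}(Y\setminus V,Y_b\setminus V).
\end{equation}
We may enlarge the radius of $\Gamma$ so that it lies above height $b$. Then $\Gamma$ is, modulo $Y_b$, the boundary of a shell in $\{y=0\}$, and this shell intersects $V$ in $\Sigma$. Hence \eqref{e:tube} takes $[\Sigma]$ to $\pm[\Gamma]$.

Suppose that $[\Sigma]=0$ relative to $\{h_c<b\}$. Chains are compact, so this already holds within $|y|<R+1$ for some $R$. By \eqref{e:tube}, $\Gamma$ is homologous in $\T\setminus V$ to a cycle in $\{h_c<b\}$. Evaluating \eqref{e:FL} on that cycle gives $\rho(c)\leq b$.

Conversely, let $\rho(c)<a<b$. Choose $R'<R$ with $\rho_{R'}(c)<a$, and then choose periods as above. By Proposition \ref{p:lower}, $S$ vanishes on the kernel of $\cH(K')\to\cH(K)$, where $K'=K_R[a_0,a_1]$ and $K=K_R[a_0,a]$. This kernel is the image of $H^{d+1}_c(K'\setminus K;\DR\cM)$. On $K'\setminus K$ we have $\cM=\cO(*V)$, by Lemma \ref{l:finite}(iv). So $S$ also vanishes on the corresponding kernel for $\cO(*V)$.

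By \eqref{e:groth}, it follows that $\Gamma$ pairs to zero with every class in $H^{d+1}(Y\setminus V;\C)$ that vanishes on $Y_b\setminus V$. By duality, $[\Gamma]$ comes from $H_{d+1}(Y_b\setminus V;\C)$. Now \eqref{e:tube} gives $[\Sigma]=0$ relative to $\{h_c<b\}$.
\end{proof}

\subsection{Regular velocities}
\begin{proof}[Proof of Theorem \ref{t:saddle}(i) and (ii)]
Let $c$ be regular and set $a=\rho(c)=\rho_{R_0}(c)$. By Lemma \ref{l:period}, we may transport the stratification of $\cV$ to $V\cap\{|y|<R_0+1,\ h_c>a-1\}$. We add the complement of $V$ as a stratum; $h_c$ has no critical points on it.

Suppose that there is no saddle point in the compact set $\{h_c=a,\ |y|\leq R_0\}$. By Whitney's condition (a), the set of saddle points is closed. So there is none in $\{h_c=a,\ |y|\leq R_1\}$ for some $R_1\in(R_0,R_0+1)$, and there the level set $\{h_c=a\}$ meets all strata transversally. By Sard's theorem, we can choose $R\in(R_0,R_1)$ such that $R^2$ is a regular value of $|y|^2$ on all these intersections.

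By condition (a) and compactness, there is then $\varepsilon>0$ with the following property. The set $\{|y|\leq R,\ |h_c-a|<2\varepsilon\}$ is Whitney stratified by the intersections of the strata with $\{|y|<R\}$ and $\{|y|=R\}$, and $h_c$ is proper on this set and a submersion on each piece. By Thom's first isotopy lemma \cite{gm}, the set is a product over the interval of heights, compatibly with the strata.

By Lemma \ref{l:finite}(ii), the cohomology sheaves of $\DR\cM$ are constant along the intervals of this product. A half-open interval has no compactly supported cohomology. Hence the compactly supported cohomology of $\DR\cM$ on $\{|y|\leq R,\ a-\varepsilon<h_c\leq a+\varepsilon\}$ vanishes, and
\[
\cH(K_R[a_0,a+\varepsilon])\to\cH(K_R[a_0,a-\varepsilon])
\]
is an isomorphism for every $a_0<a-\varepsilon$.

Lemma \ref{l:basic} gives $\varphi_{R_0}(n)\leq\rme^{(a+\varepsilon/2)n}$ for large $n$. By Proposition \ref{p:lower}, $\Gamma$ can be moved into the first of these two sets, for suitable $a_0$, and therefore into the second. Proposition \ref{p:upper} gives $\rho(c)\leq a-\varepsilon$, a contradiction. This proves (i).

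For (ii), let $c_R$ maximize $\rho(c')-R|c'-c|$. By the triangle inequality, $c_R$ is regular with constant $R$. Since $\rho(c)+R|c_R-c|\leq\rho(c_R)\leq\max\rho$, we have $c_R\to c$. Upper semicontinuity then gives $\rho(c_R)\to\rho(c)$.
\end{proof}

\subsection{Almost every velocity is regular}
In a homogeneous medium, the velocity can be made complex, and the rate becomes plurisubharmonic. We first show that such functions have the one-sided regularity that we need.

\begin{Lemma}[One-sided Lipschitz bounds]\label{l:psh}
Let $u\not\equiv-\infty$ be plurisubharmonic and bounded above on $\{c\in\C^d:|\Im c|<1\}$. For almost every $c\in\R^d$, the value $u(c)$ is finite and there is $R$ with $u(c')\leq u(c)+R|c'-c|$ for all $c'\in\R^d$.
\end{Lemma}
\begin{proof}
\emph{One variable.} Let $v\leq0$ be subharmonic on $\{|w|<8\}$, with $L=-\sup_{[-1,1]}v<\infty$. We claim that
\begin{equation}\label{e:weak}
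\big|\{x\in[-1,1]:\ v(x')\geq v(x)+R|x'-x|\text{ for some }x'\in[-2,2]\setminus\{x\}\}\big|\leq CL/R.
\end{equation}
By the Riesz decomposition and Harnack's inequality, on $\{|w|<4\}$ the function $v$ is the sum of a harmonic function and a logarithmic potential $P$. The harmonic function has gradient at most $CL$ on $[-2,2]$, and $P$ is the potential of a positive measure of mass at most $CL$.

For real $x$ and nonreal $w$, $\log|x-w|$ is the Poisson integral at $w$ of $s\mapsto\log|x-s|$. On $\R$, the function $P$ is therefore the potential of a positive measure $\sigma$ on $\R$ of the same mass. For $P(x)>-\infty$ and $q=|x'-x|$,
\[
P(x')-P(x)\leq\int_{|s-x|\leq2q}\log\Big(1+\frac q{|s-x|}\Big)\rmd\sigma(s)+(x'-x)\int_{|s-x|>2q}\frac{\rmd\sigma(s)}{x-s}.
\]
The first term is at most $Cq$ times the Hardy--Littlewood maximal function of $\sigma$ at $x$. The second is at most $q$ times the maximal Hilbert transform. Both satisfy the weak $(1,1)$ inequality for finite measures \cite{mattila}, which gives \eqref{e:weak}.

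\emph{Several variables.} Pluripolar sets meet $\R^d$ in null sets, so $u$ is finite almost everywhere on $\R^d$. Since $u$ is bounded above, the assertion is local. After translating, scaling, and subtracting a constant, we may assume that $u\leq0$ on the polydisk of radius $8$, and consider $c\in[-1,1]^d$ and $c'\in[-2,2]^d$.

Let $E_{R,i}$ be the set of $c$ for which $u(c')-R|c'-c|_1$ has a maximizer with $c_i'\neq c_i$. This set is measurable, being a projection of a Borel set. Outside $\bigcup_iE_{R,i}$, the point $c$ is itself the maximizer. It therefore suffices to show that $|E_{R,i}|\to0$ as $R\to\infty$.

Take $i=1$, write $c=(c_1,\hat c)$, fix $\hat c$, and set
\[
v(w)=\max_{b\in[-2,2]^{d-1}}\big(u(w,b)-R|b-\hat c|_1\big).
\]
This function is upper semicontinuous and is a supremum of subharmonic functions, so it is subharmonic. It satisfies $u(\cdot,\hat c)\leq v\leq0$. If $c\in E_{R,1}$, then $v(c_1')\geq v(c_1)+R|c_1'-c_1|$ for some $c_1'\neq c_1$. By \eqref{e:weak}, the slice of $E_{R,1}$ over $\hat c$ has measure at most $CL(\hat c)/R$, where $L(\hat c)=-\sup_{[-1,1]}u(\cdot,\hat c)$. This number does not depend on $R$ and is finite for almost every $\hat c$. Dominated convergence completes the proof.
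\end{proof}

\begin{proof}[Proof of Theorem \ref{t:saddle}(iii)]
By G\aa rding's inequality, $\Phi$ is a Fourier multiplier in $x$ whose norm at wavenumber $k$ is at most $C\rme^{-|k|^2/C}$. Let $\chi$ be the indicator function of the unit cell. Then
\[
G_n(\xi)=\chi\,\rme^{\xi\cdot\nabla_x}\Phi^n\chi,\qquad\xi\in\C^d,
\]
is an entire extension of $G_n(j)$, and $\|G_n(nc)\|\leq\rme^{Cn}$ for $|\Im c|<1$. The functions $u_n(c)=\frac1n\log\|G_n(nc)\|$ are thus plurisubharmonic and uniformly bounded above in this tube. Let $u=\limsup u_n$, and let $u^*$ be its upper semicontinuous regularization. We have
\[
u\leq\rho\leq u^*\quad\text{on }\R^d.
\]
The first inequality holds because a translated cell is covered by $2^d$ lattice cells. The second is Hartogs' lemma, applied to small closed real balls.

In particular, $u^*$ is plurisubharmonic and not identically $-\infty$. By the theorem of Bedford and Taylor \cite{bt}, the set $\{u<u^*\}$ is pluripolar. Hence $u=\rho=u^*$ almost everywhere on $\R^d$. The left side of \eqref{e:window} lies between $u(c)$ and $\rho(c)$, so \eqref{e:window} holds almost everywhere. Finally, for almost every $c$, Lemma \ref{l:psh} gives $\rho(c)>-\infty$ and
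\[
\rho(c')\leq u^*(c')\leq u^*(c)+R|c'-c|=\rho(c)+R|c'-c|.\qedhere
\]
\end{proof}

\section{Examples}\label{s:5}

\begin{Example}[Nonlocal equations]
For the scalar equation $u_t=\Delta u+J*u$, with a superexponentially localized kernel of arbitrary sign, $\cV$ is the graph of the entire function
\[
\lambda(\nu)=\nu\cdot\nu+\int J(x)\rme^{-\nu\cdot x}\rmd x.
\]
By \eqref{e:smooth}, $\rho(c)$ is the infimum of $\max\Re(\lambda(\nu)+c\cdot\nu)$ over all chains that differ from $\rmi\R^d$ by the boundary of a compact chain. The best bound obtainable by deforming the Fourier integral is therefore sharp in every frame.
\end{Example}

\begin{Example}[Dependence on coupling]
The system
\[
u_t=u_{xx}-u_x+\varepsilon v,\qquad v_t=v_{xx}+v_x
\]
is of the type used in \cite{hs,scheel} to show that pointwise rates are discontinuous. Its explicit kernel gives $\rho(0)=-1/4$ for $\varepsilon=0$ and $\rho(0)=0$ otherwise, although $\cV$ does not depend on $\varepsilon$.

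Set $w_\pm=\lambda-\nu^2\pm\nu$. Near the crossing $w_+=w_-=0$, the module $\cM$ is generated by $1/w_+$, $1/w_-$, and $\varepsilon/(w_+w_-)$. A small torus $|w_+|=|w_-|=\delta$ pairs to zero with all of $\cM$ exactly when $\varepsilon=0$. This is why \eqref{e:minimax} is formulated with $\cM$, and not with the homology of $\T\setminus V$.
\end{Example}

\begin{Example}[Instability without an unstable saddle]\label{ex:inf}
On $\R^2$, consider the complex scalar equation
\[
u_t=-(1+\Delta)^2u+\tfrac12u+(\partial_1+\rmi\partial_2)u.
\]
With $p=\nu_1+\rmi\nu_2$ and $q=\nu_1-\rmi\nu_2$, the dispersion relation is $\lambda=\frac12-(1+pq)^2+p$. Saddle points with velocity zero solve $(1+pq)p=0$ and $2(1+pq)q=1$. The only solution is $p=0$, $q=\frac12$, where $\lambda=-\frac12$.

Now let $u_0=\rme^{-|x|^2}$. The function $\rme^{\rmi n(k_1+\rmi k_2)}$ is holomorphic in $k_1+\rmi k_2$, so its mean over each circle $|k|^2=s$ is $1$. Plancherel's theorem gives, with $C>0$,
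\[
\langle\Phi^nu_0,u_0\rangle=C\rme^{n/2}\int_0^\infty\rme^{-s/2-n(1-s)^2}\rmd s\asymp n^{-1/2}\rme^{n/2}.
\]
The left side is $O(\varphi_R(n))$ for $c=0$ and every $R$, so $\rho(0)\geq\frac12$. The equation is thus absolutely unstable, while its only saddle point with velocity zero is stable. In particular, ``almost every'' cannot be replaced by ``every'' in Theorem \ref{t:saddle}(iii).
\end{Example}

\section{Summary and outlook}\label{s:6}
For the class \eqref{e:pde}, exponential bounds on the Green's function near a ray are equivalent to motions of the Fourier--Laplace contour in the sense of Definition \ref{d:move}. This gives the existence of the growth rate, an exact formula for it, and, in homogeneous media, a justification of the saddle point criterion in almost every frame.

Several questions remain open. We have not shown that almost every velocity is regular when the coefficients are only periodic in $x$. In such media, and at exceptional velocities in homogeneous media, $\rho(c)$ is the rate for superexponentially localized data, and we have not shown that compactly supported data attain it in a bounded window. Traveling waves with different asymptotic states are not covered. Finally, our results identify the quantity that an extension of the method in \cite{scheel} would have to compute, but they give no rate of convergence for such a method.

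\end{document}
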